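# Accelerated inertial extragradient methods for strongly pseudomonotone problems with small circulation

Claude

*Autonomous unpublished manuscript*

**Abstract** The known linear rates of extragradient methods for strongly pseudomonotone equilibrium problems give accuracy $\varepsilon$ after $O(\kappa\log(1/\varepsilon))$ subproblems, where $\kappa$ is essentially the ratio of the Lipschitz-type constant to the modulus $\gamma$. We construct an inertial extragradient method that uses none of these constants and keeps this bound under the usual assumptions. When a cycle constant of the bifunction is $O(\gamma)$, it replaces $\kappa$ by $\kappa^{1/2}$, up to logarithms. For Lipschitz, strongly pseudomonotone variational inequalities we then show that acceleration does not require monotonicity. If the curl of the operator is $O(\gamma)$, as it is for every gradient, $\kappa$ can be replaced by $\kappa^{2/3}$, up to logarithms. This last bound is global for unconstrained problems. With constraints it is asymptotic and requires a nondegenerate solution.

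**Keywords** Equilibrium problem · Inertial extragradient method · Strong pseudomonotonicity · Acceleration · $R$-linear rate

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$ for $x\in C$. We study the equilibrium problem

$$\text{find } u\in C \text{ such that } f(u,y)\ge 0\quad\forall y\in C. \tag{1}$$

It contains minimization problems, variational inequalities and Nash games (Blum and Oettli 1994).

The extragradient method of Korpelevich (1976) was carried over to (1)  by Tran et al. (2008), and an inertial version was given by Vinh and Muu (2019). Suppose that $f$ is strongly pseudomonotone with modulus $\gamma$ and has Lipschitz-type constants $c_1,c_2$. Hai et al. (2024, Theorem 3.1) proved that an inertial extragradient method with self-adaptive stepsizes then converges $R$-linearly. With $\lambda_1$ denoting the initial stepsize, put

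$$L=\max\{\gamma,\ 1/\lambda_1,\ 8c_1,\ 8c_2\},\qquad \kappa=L/\gamma. \tag{2}$$

Their theorem guarantees, asymptotically, that order $\kappa$ iterations reduce the error by a fixed factor. Its inertial parameter must be below $1/17$, and its rate gains nothing from inertia. Linear rates for related methods appear in Hieu (2017), Hieu et al. (2019) and Nwakpa et al. (2025).

The order $\kappa$ cannot be lowered on the whole class, because it is already optimal for strongly monotone operators (Azizian et al. 2020; Zhang et al. 2022). Faster methods therefore rely on further structure. Chen et al. (2017) and Lee et al. (2026) treat monotone operators with a separately available convex gradient part. Azizian et al. (2020) obtain local rates from the spectrum of the Jacobian at the solution. Wang and Li (2020) treat weakly coupled convex–concave saddle problems, with a bound of the same form as that of Theorem 3.1 below. Hinder et al. (2020) accelerate quasar-convex minimization. However, the quasar constant supplied by strong pseudomonotonicity is only of order $1/\kappa$, which gives no gain. We know of no earlier global bound of order below $\kappa$ for strongly pseudomonotone Lipschitz operators, even for gradients.

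We improve the rate of Hai et al. by changing how inertia is used. For $s\in[0,\infty]$ let

$$\chi(s)=\max\Big\{1,\frac{L}{\gamma+s}\Big\},\qquad T_1(s)=\kappa\,\frac{\log^2(e\chi(s))}{\chi(s)^{1/2}},\qquad T_2(s)=\kappa\,\frac{\log^4(e\chi(s))}{\chi(s)^{1/3}}. \tag{3}$$

Both $T_1$ and $T_2$ are always $O(\kappa)$. For $s=O(\gamma)$ they are of order $\kappa^{1/2}$ and $\kappa^{2/3}$, up to logarithms. Our methods have bounded average cost per iteration, and they reduce the error by a fixed factor in $O(T)$ iterations, with $T$ as follows.

| Problem | $T$ | Type of bound |
|---|---|---|
| (1), under the assumptions of Hai et al. | $T_1(\ell)$ | global |
| Lipschitz variational inequality, $C=H$ | $T_2(\omega)$ | global |
| Lipschitz variational inequality, $u\in\operatorname{int}C$ | $T_2(\omega)$ | asymptotic |
| Lipschitz variational inequality, $f(u,a)>0$ for some $a\in C$ | $T_1(\omega)$ | asymptotic |

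Strong pseudomonotonicity is assumed in every row. The *cycle constant* $\ell$ measures the failure of cyclic monotonicity and may be infinite. The *curl* $\omega$ measures only the failure of the operator to be a gradient, and it can vanish for operators that are far from monotone. None of $\gamma,c_1,c_2,\ell,\omega$ is an input to the methods.

Section 2 contains definitions. Section 3 treats equilibrium problems, Section 4 treats variational inequalities, and Section 5 gives two examples.

## 2 Preliminaries

The bifunction $f$ is *$\gamma$-strongly pseudomonotone* on $C$, where $\gamma>0$, if for $x,y\in C$

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2 .$$

It satisfies the *Lipschitz-type condition* on $H$ with constants $c_1,c_2>0$ if

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in H.$$

We write $P_C$ for the projection onto $C$, $\mathbb B(p,r)$ for a closed ball, and $s_+=\max\{s,0\}$.

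**Lemma 2.1** (Hai et al. 2024, Lemma 3.2) *Let $f(x,\cdot)$ be convex and continuous, $\lambda>0$, and $z=\operatorname{argmin}_{y\in C}\{\lambda f(x,y)+\frac12\|y-t\|^2\}$. Then*

$$\lambda\big(f(x,y)-f(x,z)\big)\ge\langle t-z,y-z\rangle\quad\forall y\in C.$$

**Definition 2.1** The *cycle constant* of $f$ is the least $\ell\ge0$ such that

$$\sum_{i=1}^m f(x_{i-1},x_i)\le\ell\sum_{i=1}^m\|x_i-x_{i-1}\|\big(\|x_i-p\|+\|x_{i-1}-p\|\big) \tag{4}$$

for every $p\in H$ and every closed polygon $x_0,\dots,x_m=x_0$ in $C$. If there is no such number, $\ell=\infty$.

Thus $\ell=0$ means that $f$ is cyclically monotone. More generally, suppose that $f(x,y)\le\phi(y)-\phi(x)+\langle G(x),y-x\rangle$ on $C\times C$, where $\phi$ is any function and $G:H\to H$ is $\ell_0$-Lipschitz. Then $\ell\le\ell_0$, because the terms in $\phi$ and the constant field $G(p)$ sum to zero around a polygon.

## 3 Convergence analysis

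An *extragradient step at $t\in H$* with stepsize $\lambda$ computes

$$v=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(t,y)+\tfrac12\|y-t\|^2\Big\},\qquad w=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(v,y)+\tfrac12\|y-t\|^2\Big\}$$

and checks the test

$$\lambda\big(f(t,w)-f(t,v)-f(v,w)\big)\le\tfrac14\big(\|t-v\|^2+\|w-v\|^2\big). \tag{5}$$

These are the two subproblems of Hai et al. (2024), and (5) compares the quantities used in their stepsize rule. We attach to the step the affine function

$$h(y)=\lambda f(v,w)+\langle t-w,y-w\rangle .$$

A *sweep of length $K$ from $p$* is the following procedure. Put

$$A_k=\frac{k(k+1)}2,\qquad W_k=A_{k-1}+2k=\frac{k(k+3)}2,\qquad \theta_k=4+\frac{12A_k}{A_K},$$

and $v_0=p$, $g_0=0$. For $k=1,\dots,K$, set

$$z_k=p-\frac{g_{k-1}}{\theta_k},\qquad t_k=\frac{A_{k-1}v_{k-1}+2kz_k}{W_k}, \tag{6}$$

obtain $v_k,w_k,h_k$ from an extragradient step at $t_k$, and set $g_k=g_{k-1}+k(t_k-w_k)$. With $S=\sum_{k=1}^K k\,h_k(p)$, the output is

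$$p^+=\begin{cases}p-g_K/40&\text{if } S\ge\|g_K\|^2/80,\\ p&\text{otherwise.}\end{cases}$$

**Algorithm 3.1**

*Initialization.* Choose $u_1\in H$ and $\lambda=\lambda_1>0$. Set $n=1$.

*Step 1.* Put $p=u_n$. Make an extragradient step at $p$ and replace $p$ by $w$.

*Step 2.* For each $j\ge6$ such that $2^jj^2$ divides $n$, replace $p$ by the output of a sweep of length $2^j$ from $p$.

*Step 3.* Put $u_{n+1}=p$, increase $n$ by one, and go to Step 1.

*Stepsize rule.* As soon as a test (5) fails, drop the current operation, leave $p$ unchanged, and halve $\lambda$.

**Remark 3.1** For $k\ge2$, (6) can be written as

$$t_k=v_{k-1}+\frac{k-2}{k+3}(v_{k-1}-v_{k-2})+\frac{k+2}{k+3}(t_{k-1}-v_{k-1})+\frac4{k+3}(z_k-z_{k-1}).$$

So the inertial coefficient tends to one. The coupling is of Nesterov's type, in the extragradient form of Monteiro and Svaiter (2013). The test on $S$ is a relative error criterion in the spirit of Solodov and Svaiter (1999). Sharing the work among all lengths follows the idea of universal restart schedules (Luby et al. 1993).

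**Condition 1**

- (A1) $f$ is $\gamma$-strongly pseudomonotone on $C$, and (1) has a solution $u$.
- (A2) $f$ satisfies the Lipschitz-type condition on $H$ with constants $c_1,c_2$.
- (A3) $f(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in H$.

**Remark 3.2** These are the assumptions of Hai et al. (2024), who take solvability from Muu and Quy (2015). Their continuity assumption is automatic, since a finite lower semicontinuous convex function on $H$ is continuous. By (A1),

$$f(y,u)\le-\gamma\|y-u\|^2\quad\forall y\in C, \tag{7}$$

so $u$ is unique. With $c=\max\{c_1,c_2\}$, (A2) shows that (5) holds whenever $\lambda\le1/(4c)$. Hence $\lambda\ge1/L$ at all times, and at most $J=\lceil\log_2(4c\lambda_1)\rceil_+$ tests fail.

Condition 1 is assumed for the rest of this section. The first lemma is the standard extragradient estimate.

**Lemma 3.1** *In an extragradient step, $h\le\lambda f(v,\cdot)$ on $C$. If (5) holds, then*

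$$h(t)\ge\tfrac12\|t-w\|^2+\tfrac14\|t-v\|^2, \tag{8}$$

$$\|w-u\|^2\le\|t-u\|^2-\tfrac12\|t-v\|^2-2\lambda\gamma\|v-u\|^2\le\big(1-\min\{\tfrac14,\lambda\gamma\}\big)\|t-u\|^2. \tag{9}$$

*Proof* The first claim is Lemma 2.1 for $w$. Lemma 2.1 for $v$, together with (5), gives

$$\lambda f(v,w)\ge\langle t-v,w-v\rangle-\tfrac14\big(\|t-v\|^2+\|w-v\|^2\big)=\tfrac14\|t-v\|^2+\tfrac14\|w-v\|^2-\tfrac12\|t-w\|^2.$$

Adding $\|t-w\|^2$ proves (8). Next,

$$\|w-u\|^2=\|t-u\|^2+2\big(h(u)-h(t)\big)+\|t-w\|^2,$$

and $h(u)\le-\lambda\gamma\|v-u\|^2$ by (7). With (8), this gives the first inequality in (9). The second follows from $\|t-u\|^2\le2\|t-v\|^2+2\|v-u\|^2$. ∎

For a sweep write $d_k=t_k-w_k$ and $e_k=t_k-v_k$. With all sums over $1\le k\le K$, define

$$Z=\sum k\|z_k-p\|^2,\qquad V=\sum k\|v_k-p\|^2,\qquad E=2Z+\sum(k+2)W_k\|e_k\|^2,$$

$$\Gamma=\sum\big[A_{k-1}f(v_k,v_{k-1})+kf(v_k,v_K)\big].$$

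Let $\Pi$ be the same sum as $\Gamma$, with $f(x,y)$ replaced by $\|x-y\|(\|x-p\|+\|y-p\|)$. The sum $\Gamma$ arises by going around the closed polygons $v_K,v_{K-1},\dots,v_i,v_K$ with weights $i=1,\dots,K$. Therefore (4) gives $\Gamma\le\ell\,\Pi$ when $\ell<\infty$.

**Lemma 3.2** *Every sweep satisfies $A_K\|v_K-p\|^2+\frac12V\le E$ and $\Pi\le24E$.*

*Proof* Translate so that $p=0$. Since $v_k=t_k-e_k$ and

$$\frac1{W_k}+\frac1{(k+2)W_k}=\frac1{A_k+k/2},$$

the Cauchy–Schwarz inequality and convexity in (6) give

$$\begin{aligned}(A_k+k/2)\|v_k\|^2&\le W_k\|t_k\|^2+(k+2)W_k\|e_k\|^2\\&\le A_{k-1}\|v_{k-1}\|^2+2k\|z_k\|^2+(k+2)W_k\|e_k\|^2.\end{aligned}$$

Summing over $k$ proves the first claim.

From $v_k-v_{k-1}=\frac{2k}{W_k}(z_k-v_{k-1})-e_k$ we obtain

$$\frac{A_{k-1}}k\|v_k-v_{k-1}\|\le2\|z_k\|+2\|v_{k-1}\|+\frac{A_{k-1}}k\|e_k\|.$$

Measure real sequences in the norm $(\sum_{k=2}^Kka_k^2)^{1/2}$. The sequences $\|z_k\|$, $\|v_k\|$ and $\|v_{k-1}\|$ have norms at most $\sqrt{E/2}$, $\sqrt{2E}$ and $2\sqrt E$, respectively. The sequence $A_{k-1}\|e_k\|/k$ has norm at most $\sqrt{E/2}$, because $A_{k-1}^2/k\le(k+2)W_k/2$. Hence the terms of $\Pi$ with weights $A_{k-1}$ sum to at most

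$$(4+3/\sqrt2)(2+\sqrt2)E\le21E.$$

The remaining terms sum to at most

$$\sum k(\|v_k\|+\|v_K\|)^2\le\big(\sqrt V+\sqrt{A_K}\|v_K\|\big)^2\le3\big(\tfrac12V+A_K\|v_K\|^2\big)\le3E.\qquad∎$$

**Lemma 3.3** *A sweep never increases the distance to $u$. If $K\ge64$, all its tests hold, and $\lambda A_K\Gamma\le E$, then*

$$\|p^+-u\|^2\le\Big(1-\min\Big\{\frac1{16},\frac{\lambda\gamma K^2}{80}\Big\}\Big)\|p-u\|^2.$$

*Proof* By Lemma 3.1 and (7),

$$S+\langle g_K,u-p\rangle=\sum kh_k(u)\le-\lambda\gamma\sum k\|v_k-u\|^2.$$

Consequently

$$\Big\|p-\frac{g_K}{40}-u\Big\|^2\le\|p-u\|^2-\frac1{20}\Big(S-\frac{\|g_K\|^2}{80}\Big)-\frac{\lambda\gamma}{20}\sum k\|v_k-u\|^2. \tag{10}$$

This proves the first claim.

For the second, translate so that $p=0$. Since $h_k$ is affine with slope $d_k$, (6) gives

$$A_{k-1}h_k(v_{k-1})=W_kh_k(t_k)-2kh_k(0)-2k\langle d_k,z_k\rangle.$$

Add $kh_k(v_K)=kh_k(0)+k\langle d_k,v_K\rangle$, sum over $k$, and use $h_k\le\lambda f(v_k,\cdot)$ on $C$. The point $v_0$ need not lie in $C$, but its weight is $A_0=0$. We get

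$$S\ge\sum W_kh_k(t_k)-2\sum k\langle d_k,z_k\rangle+\langle g_K,v_K\rangle-\lambda\Gamma. \tag{11}$$

Because $z_k=-g_{k-1}/\theta_k$ and $kd_k=g_k-g_{k-1}$,

$$-2k\langle d_k,z_k\rangle=\frac{\|g_k\|^2-\|g_{k-1}\|^2-k^2\|d_k\|^2}{\theta_k}.$$

We have $k^2/\theta_k\le W_k/2$, so (8) absorbs the terms in $\|d_k\|^2$. Since $\theta_K=16$ and $z_1=0$, summation by parts yields

$$\sum\frac{\|g_k\|^2-\|g_{k-1}\|^2}{\theta_k}=\frac{\|g_K\|^2}{16}+\sum_{k=2}^K\frac{\theta_k}{\theta_{k-1}}(\theta_k-\theta_{k-1})\|z_k\|^2\ge\frac{\|g_K\|^2}{16}+\frac{12Z}{A_K}.$$

For $K\ge64$ we have $6(K+2)/A_K\le\frac14$, and thus

$$\frac{12Z}{A_K}+\frac14\sum W_k\|e_k\|^2\ge\frac{6E}{A_K}.$$

Insert these bounds and $\lambda\Gamma\le E/A_K$ into (11), and apply Lemma 3.2:

$$S\ge\frac{\|g_K\|^2}{16}+\langle g_K,v_K\rangle+5\|v_K\|^2+\frac{5V}{2A_K}\ge\frac{\|g_K\|^2}{80}+\frac{5V}{2A_K}.$$

So $p^+=p-g_K/40$. By (10), the squared distance falls by at least

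$$\sum\frac k{A_K}\Big(\frac18\|v_k-p\|^2+\frac{\lambda\gamma A_K}{20}\|v_k-u\|^2\Big)\ge\min\Big\{\frac1{16},\frac{\lambda\gamma A_K}{40}\Big\}\|p-u\|^2.$$

Finally, $A_K\ge K^2/2$. ∎

**Lemma 3.4** *Let $\|u_n-u\|$ be nonincreasing and let $\sigma>0$. Suppose that for each value $\lambda$ of the stepsize there are an integer $q\ge1$ and $\epsilon\in(0,1]$, with $\epsilon/q\ge\sigma$, having the following property. Every iteration that uses $\lambda$, has no failed test, and has index divisible by $q$ multiplies the distance to $u$ by at most $e^{-\epsilon}$. Then*

$$\|u_{n+1}-u\|\le e^{2J+1-\sigma n}\|u_1-u\|.$$

*If the property holds only for sufficiently large indices, then $\limsup_n\|u_n-u\|^{1/n}\le e^{-\sigma}$.*

*Proof* Remove the iterations with a failed test from the first $n$. At least $n-J$ remain, in at most $J+1$ blocks with constant stepsize. A block of length $m$ contains at least $m/q-1$ multiples of $q$, so it multiplies the distance by at most $e^{1-\sigma m}$. Multiply these factors and use $\sigma\le1$. For the last claim, apply the block estimate to a tail of the sequence. ∎

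**Theorem 3.1** *Let Condition 1 hold, and let $\ell\in[0,\infty]$ be the cycle constant of $f$. The first $n$ iterations of Algorithm 3.1 solve at most $2.4\,n$ subproblems, the sequence $\|u_n-u\|$ is nonincreasing, and*

$$\|u_{n+1}-u\|\le\exp\Big(2J+1-\frac n{1600\,T_1(\ell)}\Big)\|u_1-u\|\qquad\forall n\ge1.$$

*Proof* The number of subproblems is at most $2n(1+\sum_{j\ge6}j^{-2})\le2.4\,n$. Monotonicity follows from Lemmas 3.1 and 3.3. Write $\chi=\chi(\ell)$ and $T=T_1(\ell)$. Since $\chi\le\kappa$, we have $T\ge1$. We verify the hypothesis of Lemma 3.4 with $\sigma=1/(1600T)$ for each $\lambda\ge1/L$.

Suppose first that $24\cdot64^2\lambda(\gamma+\ell)\le1$. Let $K=2^j\ge64$ be the largest power of two with

$$24\lambda(\gamma+\ell)K^2\le1. \tag{12}$$

Then $\chi=L/(\gamma+\ell)\ge K^2$, so $j\le\log(e\chi)$. Maximality of $K$ gives

$$\lambda K\ge\sqrt{\frac{\lambda}{96(\gamma+\ell)}}\ge\frac{\sqrt\chi}{10L}.$$

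By (4) and Lemma 3.2, sweeps of length $K$ satisfy

$$\Gamma\le24(\gamma+\ell)E. \tag{13}$$

As $A_K\le K^2$, (12) and (13) show that Lemma 3.3 applies. We may therefore take $q=Kj^2$ and $\epsilon=\lambda\gamma K^2/160$, and then $\epsilon/q\ge1/(1600T)$.

In the remaining case, which includes $\ell=\infty$, we have $\lambda(\gamma+\ell)>314^{-2}$. Together with $\lambda\ge1/L$, this gives $\lambda\ge\sqrt\chi/(314L)$. By (9), Step 1 allows $q=1$ and $\epsilon=\frac12\min\{\frac14,\lambda\gamma\}\ge1/(1600T)$. ∎

**Remark 3.3** Since $T_1(\ell)\le4\kappa$, the order obtained by Hai et al. (2024) is kept for every bifunction satisfying Condition 1. It is improved whenever $\gamma+\ell=o(L)$. For $\ell=0$, the bound matches the lower bound of order $\sqrt\kappa$ for strongly convex minimization (Nesterov 2004), up to logarithms.

## 4 Application to variational inequalities

Let $f(x,y)=\langle F(x),y-x\rangle$, where $F:H\to H$ is Lipschitz continuous and $\gamma$-strongly pseudomonotone on $C$:

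$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2\qquad(x,y\in C).$$

A solution $u$ exists (Kim et al. 2016), and Condition 1 holds with $c_1=c_2=\operatorname{Lip}(F)/2$. In particular, $F$ is $L$-Lipschitz with $L$ as in (2).

Theorem 3.1 applies, but two-point polygons in (4) show that a small $\ell$ forces $F$ to be nearly monotone. We now remove this restriction. Put

$$I(x,y)=\int_0^1\langle F(x+\tau(y-x)),y-x\rangle\,d\tau=-I(y,x).$$

For $x,y\in C$, Lipschitz continuity and pseudomonotonicity give

$$I(x,y)\le\langle F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \langle F(x),y-x\rangle\ge0\ \Longrightarrow\ I(x,y)\ge0. \tag{14}$$

The *curl* of $F$ is the least $\omega\ge0$ such that

$$|I(x,y)+I(y,z)+I(z,x)|\le\omega\cdot\operatorname{area}(x,y,z)$$

for all triangles in $C$. Green's formula in the plane of the triangle gives $\omega\le2\operatorname{Lip}(F)$, and also $\omega\le\sup_C\|F'-F'^*\|$ if $F$ is $C^1$. Every gradient has $\omega=0$. For $p\in H$, the function $\Phi(x)=I(P_Cp,x)$ satisfies

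$$|\Phi(y)-\Phi(x)-I(x,y)|\le\tfrac\omega2\|x-p\|\,\|y-x\|\qquad(x,y\in C), \tag{15}$$

because $\|x-P_Cp\|\le\|x-p\|$.

We add a second inertial operation, in which steps are normalized and the inertial coefficient is found by bisection. Fix $K=2^j$ with $j\ge6$.

*Bisection on $[x,z]$.* Start with $y^-=x$ and $y^+=z$. Repeat $2j$ times: let $\xi$ be the midpoint of $y^-$ and $y^+$, and put $y^+=\xi$ if $\langle F(\xi),z-x\rangle>0$ and $y^-=\xi$ otherwise. Return $y=y^+$. This point satisfies

$$\langle F(y),z-y\rangle\ge0. \tag{16}$$

If $[x,z]\subset C$, then $\langle F(y^-),x-y^-\rangle\ge0$ and (14) give $I(x,y^-)\le0$. Since $\|y^+-y^-\|=K^{-2}\|z-x\|$, it follows that

$$I(x,y)\le K^{-2}\|z-x\|\sup_{[x,z]}\|F\|. \tag{17}$$

*Phase of radius $r$ from $p$.* Put $\delta=r/K$, $\eta=r/(4\sqrt K)$ and $x_1=z_1=p$. For $k=1,\dots,K$, obtain $y_k$ by bisection on $[x_k,z_k]$, and set

$$\nu_k=\frac{F(y_k)}{\|F(y_k)\|},\qquad x_{k+1}=y_k-\delta\nu_k,\qquad z_{k+1}=z_k-\eta\nu_k.$$

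If $\|z_{k+1}-p\|\ge r$, the phase ends at once and is said to *exit*. Its output is the midpoint of $p$ and the last point $z_{k+1}$. Its *weight* is $\Lambda=\sum_k\eta/\|F(y_k)\|$, summed over the steps performed. By induction, all $x_k$ and $y_k$ lie in $\mathbb B(p,2r)$.

*Normalized step of length $K$ from $p$.* Make an extragradient step at $p$, obtaining $v$ and $w$, and put $p_{-1}=w$. For $i=0,1,\dots$, let $p_i$ be the output of the phase of radius $2^i\|p-v\|$ from $p$. Stop at the first phase that does not exit, or at $i=2j$. Return $p^+=\frac12(p_{i-1}+p_i)$.

If a phase would evaluate $F$ outside $C$, the normalized step is abandoned and $p^+=p$. If $v=p$ or $F(y_k)=0$, the solution has been found and the method stops.

**Algorithm 4.1** Run Algorithm 3.1, whose subproblems are now $v=P_C(t-\lambda F(t))$ and $w=P_C(t-\lambda F(v))$, with the following step inserted before Step 3.

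*Step 2′.* For each $j\ge6$ such that $2^jj^4$ divides $n$, replace $p$ by the output of a normalized step of length $2^j$ from $p$.

**Remark 4.1** Normalized steps for quasiconvex minimization, and the level-set argument in part (c) of the next proof, go back to Nesterov (1984); see also Hazan et al. (2015). Weights inverse to the gradient norm were used by Levy (2017). Coupling two sequences by a line search is done in Nesterov et al. (2021) and Hinder et al. (2020). The new point is that, with the two step lengths $\delta$ and $\eta$, pseudomonotonicity and a small curl force a weight of order $K^{3/2}/L$ in $K$ steps.

**Lemma 4.1** *Suppose that $\mathbb B(p,6r)\subset C$ and $\omega K^{3/2}\le L$. If the phase of radius $r$ from $p$ does not exit, then $\Lambda\ge K^{3/2}/(3\cdot10^6L)$.*

*Proof* By (16), $\langle\nu_k,y_k-z_k\rangle\le0$. Expanding $\|z_{k+1}-x\|^2$ shows that, after $m$ steps of any phase and for every $x\in H$,

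$$2\eta\sum_{k=1}^m\langle\nu_k,y_k-x\rangle\le\|p-x\|^2-\|z_{m+1}-x\|^2+m\eta^2. \tag{18}$$

(a) *A crude bound.* Suppose $\|F(p)\|>6Lr$. Then $\|F(y_k)-F(p)\|\le\|F(p)\|/3$. Since $y_1=p$, this gives $\langle\nu_k,\nu_1\rangle\ge\frac12$ for all $k$. Hence $\|z_{K+1}-p\|\ge K\eta/2\ge r$, and the phase exits, a contradiction. Therefore $\|F\|\le8Lr$ on $\mathbb B(p,2r)$.

(b) *Descent.* Since $y_k\in[x_k,z_k]$,

$$\|x_{k+1}-z_{k+1}\|\le\|x_k-z_k\|-\|y_k-x_k\|+\eta+\delta.$$

Thus $\sum_k\|y_k-x_k\|\le K(\eta+\delta)$. The path $x_1,y_1,x_2,y_2,\dots$ therefore has length at most $K\eta+2K\delta\le r\sqrt K/2$. By (17), (a) and (14),

$$I(x_k,y_k)\le\frac{24Lr^2}{K^2},\qquad I(y_k,x_{k+1})\le-\delta\|F(y_k)\|+\frac{Lr^2}{2K^2}.$$

In $\mathbb B(p,6r)$ the error in (15) is at most $3\omega r$ per unit length. Along the path it totals at most $\frac32\omega r^2\sqrt K\le\frac32Lr^2/K$. Consequently, for $1\le k_0<i\le K$,

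$$\delta\sum_{k=k_0}^{i-1}\|F(y_k)\|\le\Phi(y_{k_0})-\Phi(y_i)+\frac{26Lr^2}K. \tag{19}$$

(c) *Little descent is available.* Fix $K/4<i\le K$. Apply (18) with $m=K/4$ and $x=y_i$. It yields an index $k_0\le K/4$ such that

$$b:=\langle\nu_{k_0},y_{k_0}-y_i\rangle_+\le\frac{4r^2+K\eta^2/4}{K\eta/2}\le\frac{33r}{\sqrt K}.$$

Also $b\le4r$, so $x'=y_i+b\nu_{k_0}$ lies in $\mathbb B(p,6r)$. By construction $\langle F(y_{k_0}),x'-y_{k_0}\rangle\ge0$. From (14),

$$I(y_{k_0},x')\ge0,\qquad I(y_i,x')\le b\|F(y_i)\|+\tfrac L2b^2.$$

These two segments have total length at most $12r$. So (15) gives

$$\Phi(y_{k_0})-\Phi(y_i)\le b\|F(y_i)\|+\tfrac L2b^2+36\omega r^2.$$

Substitute this into (19) and divide by $\delta=r/K$:

$$\sum_{K/4<k<i}\|F(y_k)\|\le33\sqrt K\,\|F(y_i)\|+600Lr\qquad(K/4<i\le K). \tag{20}$$

(d) *Two applications of (20).* For $i=K$, part (a) bounds the right side of (20) by $339\sqrt K\,Lr$. Hence some $i$ with $K/2<i\le3K/4$ has $\|F(y_i)\|\le1356Lr/\sqrt K$. For this $i$, (20) gives

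$$\sum_{K/4<k\le K/2}\|F(y_k)\|\le46000\,Lr.$$

By the Cauchy–Schwarz inequality,

$$\Lambda\ge\frac{\eta(K/4)^2}{46000\,Lr}\ge\frac{K^{3/2}}{3\cdot10^6L}.\qquad∎$$

**Lemma 4.2** *A normalized step whose test (5) holds does not increase the distance to $u$. If moreover $\mathbb B(p,6K^2\|p-v\|)\subset C$ and $(\gamma+\omega)K^{3/2}\le L$, then*

$$\|p^+-u\|^2\le\Big(1-\frac{K^{3/2}}{24\cdot10^6\,\kappa}\Big)\|p-u\|^2.$$

*Proof* We may assume that the step is not abandoned; the ball condition guarantees this. Let $D=\|p-u\|$. Consider a phase of radius $r$, with weight $\Lambda$ and last point $z$. By (7),

$$\langle\nu_k,y_k-u\rangle\ge\frac{\gamma(D-2r)_+^2}{\|F(y_k)\|}.$$

Use (18) with $x=u$, the identity $K\eta^2=r^2/16$, and the parallelogram law:

$$\Big\|\frac{p+z}2-u\Big\|^2\le D^2+\frac{r^2}{32}-\frac{\|z-p\|^2}4-\gamma\Lambda(D-2r)_+^2. \tag{21}$$

From now on $i$, $r$ and $\Lambda$ refer to the last phase. We have $\|p_{i-1}-u\|^2\le D^2-\frac7{128}r^2$. For $i\ge1$ this follows from (21), because the preceding phase has radius $r/2$ and exits. For $i=0$ it follows from (9). Averaging with (21) for the last phase gives

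$$\|p^+-u\|^2\le D^2-\frac{3r^2}{256}-\frac{\gamma\Lambda}2(D-2r)_+^2\le\Big(1-\min\Big\{\frac3{4096},\frac{\gamma\Lambda}8\Big\}\Big)D^2,$$

where the second inequality treats $r\ge D/4$ and $r<D/4$ separately. This proves the first claim.

It remains to bound $\Lambda$ under the additional hypotheses. If the last phase does not exit, Lemma 4.1 applies. Otherwise $r=K^2\|p-v\|$. The ball condition places $v$ in $\operatorname{int}C$, so $p-v=\lambda F(p)$. As $y_1=p$,

$$\Lambda\ge\frac{\eta}{\|F(p)\|}=\frac{\lambda K^{3/2}}4\ge\frac{K^{3/2}}{4L}.$$

In both cases $\gamma\Lambda\ge K^{3/2}/(3\cdot10^6\kappa)$. Since $K^{3/2}\le\kappa$, the result follows. ∎

The next lemma handles active constraints. It is a local operator analogue of the classical convexification of quasiconvex functions away from critical points (Fenchel 1953).

**Lemma 4.3** *Suppose $\langle F(u),a-u\rangle>0$ for some $a\in C$. Then there is $M_0$ such that, for all $x,y\in C$ sufficiently close to $u$,*

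$$f(x,y)\le I(x,y)+M_0\|y-x\|\big(|f(x,y)|+\|y-x\|^2\big).$$

*Proof* Let $\mu(x,y)=\langle F(y)-F(x),y-x\rangle$. The constants in the $O$-terms below do not depend on $x$ and $y$.

Assume first that $f(x,y)\le0$. Near $u$, the number $\langle F(x),a-y\rangle$ is positive and bounded away from zero, while $f(x,y)$ is small. Hence $\tau=-f(x,y)/\langle F(x),a-y\rangle$ lies in $[0,1]$. The point $y'=y+\tau(a-y)\in C$ satisfies $f(x,y')=0$ and

$$\|y'-y\|=O(|f(x,y)|)=O(\|y-x\|).$$

Pseudomonotonicity gives $\mu(x,y')\ge0$. Moreover,

$$|\mu(x,y')-\mu(x,y)|\le L\|y'-y\|\big(\|y'-x\|+\|y-x\|\big).$$

So $\mu(x,y)\ge-O(\|y-x\|\,|f(x,y)|)$.

If $f(x,y)>0$, then $f(y,x)\le0$ and $|f(y,x)|\le|f(x,y)|+L\|y-x\|^2$. Since $\mu$ is symmetric, in both cases

$$\mu(x,y)\ge-M_0\|y-x\|\big(|f(x,y)|+\|y-x\|^2\big).$$

Insert this bound into $I(x,y)-f(x,y)=\int_0^1\tau^{-1}\mu(x,x+\tau(y-x))\,d\tau$. ∎

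**Theorem 4.1** *Let $F$ be Lipschitz continuous on $H$ and $\gamma$-strongly pseudomonotone on $C$, with curl $\omega$. The first $n$ iterations of Algorithm 4.1 use at most $4n$ evaluations of $F$ and $4n$ projections, and the error bound of Theorem 3.1 holds. In addition, there is an absolute constant $M$ with the following properties.*

*(i) If $C=H$, then for all $n\ge1$*

$$\|u_{n+1}-u\|\le\exp\Big(2J+1-\frac n{M\,T_2(\omega)}\Big)\|u_1-u\|.$$

*(ii) If $u\in\operatorname{int}C$, then $\limsup_n\|u_n-u\|^{1/n}\le\exp\big(-1/(M\,T_2(\omega))\big)$.*

*(iii) If $\langle F(u),a-u\rangle>0$ for some $a\in C$, then $\limsup_n\|u_n-u\|^{1/n}\le\exp\big(-1/(M\,T_1(\omega))\big)$.*

*Proof* A normalized step of length $2^j$ uses at most $2+(2j+1)^22^j$ evaluations, and at most as many projections, including those that test membership in $C$. Step 2′ therefore adds at most $n\sum_{j\ge6}5j^{-2}\le n$ to each count. By Lemma 4.2 it never increases the distance to $u$, so the proof of Theorem 3.1 remains valid. In particular $u_n\to u$. Write $\chi=\chi(\omega)$.

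(i), (ii) If $\chi<512$, then $T_2(\omega)\ge\kappa/8$, and Step 1 suffices by (9) and Lemma 3.4. Otherwise let $K=2^j\ge64$ be the largest power of two with $K^{3/2}\le\chi=L/(\gamma+\omega)$. Then $j\le\log(e\chi)$ and $\sqrt{2K}\ge\chi^{1/3}$.

The ball condition of Lemma 4.2 always holds in case (i). In case (ii) it holds for all large $n$, since $\|p-v\|\le\sqrt2\|p-u\|$ by (9). So Lemma 3.4 applies with $q=Kj^4$ and $\epsilon=K^{3/2}/(48\cdot10^6\kappa)$. For these values $\epsilon/q\ge1/(10^8\,T_2(\omega))$.

(iii) The stepsize is eventually a constant $\lambda$. We repeat the proof of Theorem 3.1 with $\omega$ in place of $\ell$. The cycle constant was used there only to obtain (13). It therefore suffices to show that, for fixed $K$, sweeps from points $p$ close to $u$ satisfy $\Gamma\le24(\gamma+\omega)E$. Below, the $O$-constants may depend on the data, $\lambda$ and $K$, but not on $p$.

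The maps $t\mapsto v$ and $t\mapsto w$ are Lipschitz and fix $u$. Hence all points of the sweep lie within $O(\|p-u\|)$ of $u$, and $E\to0$ as $p\to u$.

By Lemma 3.2 and the definition of $E$, both $\|v_k-p\|$ and $\|e_k\|$ are $O(\sqrt E)$. The same holds for $\|d_k\|\le(1+\lambda L)\|e_k\|$. For $1\le i,k\le K$, Lemma 3.1 now gives

$$\lambda f(v_k,v_i)\ge h_k(v_i)\ge\langle d_k,v_i-t_k\rangle\ge-O(E).$$

Since $f(v_k,v_i)+f(v_i,v_k)\le L\|v_k-v_i\|^2$, it follows that $|f(v_k,v_i)|=O(E)$. Lemma 4.3 and (15) yield

$$f(v_k,v_i)\le\Phi(v_i)-\Phi(v_k)+\tfrac\omega2\|v_k-p\|\,\|v_i-v_k\|+O(E^{3/2}).$$

The terms in $\Phi$ cancel in $\Gamma$, which is a weighted sum over closed polygons. By Lemma 3.2,

$$\Gamma\le\tfrac\omega2\Pi+O(E^{3/2})\le12\omega E+O(E^{3/2}).$$

This is at most $24(\gamma+\omega)E$ when $p$ is close to $u$. ∎

**Remark 4.2** If $\operatorname{int}C\ne\emptyset$, the only case covered by neither (ii) nor (iii) is the degenerate one in which $u$ is a boundary point and $F(u)=0$. There we obtain only the bound of Theorem 3.1. For gradients on $H$, the optimal exponent of $\kappa$ lies between $1/2$ and $2/3$, by Nesterov's lower bound and part (i). We do not know its value.

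## 5 Illustrations

The constants above are large and have not been optimized. The results concern orders of complexity, and we report no numerical experiments.

**Example 1** Consider the Cournot–Nash bifunction

$$f(x,y)=\langle Px+Qy+r,y-x\rangle+b(y)-b(x),$$

where $P$ and $Q$ are symmetric, $Q\succeq0$, $P-Q\succ0$, and $b$ is finite and convex on $\mathbb R^d$. The case $b=0$ contains the first test problem of Hai et al. (2024). With $\phi(x)=\frac12\langle(P+Q)x,x\rangle+\langle r,x\rangle+b(x)$,

$$f(x,y)=\phi(y)-\phi(x)-\tfrac12\langle(P-Q)(y-x),y-x\rangle.$$

Hence $\ell=0$. For every closed convex $C$, Theorem 3.1 replaces the order $\kappa$ by $\sqrt\kappa\log^2(e\kappa)$.

**Example 2** Let $C=H=\mathbb R^d$, and let $A$ be symmetric with extreme eigenvalues $0<\gamma\le\beta$. Put $q(x)=\frac12\langle Ax,x\rangle$ and

$$F(x)=\big(2+\sin(2\log q(x))\big)Ax,\qquad F(0)=0.$$

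The scalar factor is at least one, so $F$ is $\gamma$-strongly pseudomonotone. Differentiation and the bound $\|Ax\|^2\le2\beta q(x)$ show that $F$ is $7\beta$-Lipschitz. It is the gradient of a function of $q$, so $\omega=0$.

Along an eigenvector for $\beta$, the derivative of $F$ equals $-2\beta$ wherever $\cos(2\log q)=-1$. Such points accumulate at the solution $0$. Thus $F$ is not monotone in any neighbourhood of the solution, and two-point polygons give $\ell\ge\beta$. Also, $F$ is not differentiable at the solution, so no argument based on the Jacobian there applies.

For $\lambda_1\ge1/\beta$, the theorem of Hai et al. and Theorem 3.1 both guarantee only the order $\beta/\gamma$. Theorem 4.1(i) gives the global order $(\beta/\gamma)^{2/3}\log^4(e\beta/\gamma)$.
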